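# The complexity of peeling products of strict negative type metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A peel of a finite metric space is a probability distribution that maximizes the expected distance between two independent samples. For strict negative type metrics it solves a convex program. We show that products destroy this tractability. Approximating a peel to exponentially small error is NP-hard for subsets of the $L^2$ product of two circles, even without antipodes. Assuming Gap-ETH, for each $p\in(1,\infty]$ a $(1-\varepsilon)$-approximation takes time $n^{\Omega(1/\varepsilon)}$ on the $L^p$ product of $n$ points of a high-dimensional sphere with just two points. This matches brute force. For subsets of $L^p$ powers of a fixed finite space, $1<p<\infty$, we obtain a dichotomy: the problem is convex if the $p$th power of the metric is negative type, and otherwise the same conditional lower bound holds.

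## 1 Introduction

Huntsman [8] uses peels to find outliers and diverse subsets in strict negative type spaces, such as text embeddings on a sphere. He extends the method to paths by forming $L^p$ products. The extension rests on Theorem 3 of [8], restated in [9], which asserts that strict negative type survives $L^p$ products for all $p>1$. That assertion is false, as can already be inferred from [12, 18]. This leaves the question of whether some other algorithm can peel such products, which retain much of the structure of their factors.

This paper determines how far peeling extends to products. After an eight-point example in §2, we show in §3 that high-accuracy peeling is NP-hard on an arbitrarily thin cylinder. We then show that, under Gap-ETH, exhaustive search has the optimal exponent up to a constant factor on the product of a spherical set of unbounded dimension with two points. In §4 we identify, for $1<p<\infty$, exactly which finite alphabets have path spaces of strict negative type, and prove that all other alphabets are hard. Proofs are in Appendix A.

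## 2 Peels, products, and approximation

A symmetric matrix $d$ with zero diagonal is *negative type* if $v^Tdv\le0$ whenever $1^Tv=0$. It is *strict negative type* if equality forces $v=0$. Finite subsets of a sphere with the geodesic distance and no antipodal pair are strict negative type [7]. The *$L^p$ product* of metrics $d_1,\dots,d_L$ is $(\sum_j d_j^p)^{1/p}$.

For an $n$-point metric space $Y$ and a probability distribution $\mu$ on it, put
$$q(\mu):=\mu^Td\mu,\qquad c_*:=\max_\mu q(\mu).$$
A *peel* attains $c_*$, and an *$\varepsilon$-peel* satisfies $q(\mu)\ge(1-\varepsilon)c_*$. Negative type means exactly that $q$ is concave on the simplex. For strict negative type, the Frank–Wolfe method finds an $\varepsilon$-peel in $O(n^2/\varepsilon)$ operations [8, §G.11], and convex programming takes time polynomial in $\log(1/\varepsilon)$.

**Example 1.** Let $X$ be a square with sides $8$ and diagonals $15$. Its distance matrix has eigenvalues $31,-15,-15,-1$, with the first belonging to the constant vector, so $X$ is strict negative type. Up to scale, $X$ consists of four equally spaced points on a circle of latitude.

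Take the $L^2$ product of $X$ with two points at distance $8$. The eigenvalues become
$$56+16\sqrt2,\quad 24-16\sqrt2,\quad -24,\ -24,\ -6,\ -6,\quad 6-16\sqrt2,\quad 16\sqrt2-26.$$
Two are positive, so the product is not negative type. Its row sums are equal, so the certified algorithm of [8] returns the uniform distribution and passes its optimality test. The resulting value is $7+2\sqrt2<9.83$. The uniform distribution on the four points over one diagonal has value $10$.

The proofs of Proposition 1 and Theorem 3 in [8] deduce an inequality between quadratic forms from an entrywise inequality between matrices. That step fails for vectors with entries of both signs.

Without concavity, one can still resort to the following known bound [3].

**Proposition 1** (Brute force). *In any finite metric space, the uniform distribution on some multiset of $\lceil1/\varepsilon\rceil$ points is an $\varepsilon$-peel. Given $d$, an $\varepsilon$-peel can therefore be found in $n^{O(1/\varepsilon)}$ operations.*

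Indeed, the empirical distribution of $k$ independent samples from a peel has expected value $(1-1/k)c_*$.

Our lower bounds concern deterministic algorithms that output rational distributions. ETH is the hypothesis that 3SAT has no subexponential algorithm. Gap-ETH [5, 11] asserts that, for some $c_1,\delta_0>0$, no $O(2^{c_1m})$-time algorithm distinguishes satisfiable 3CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta_0m$ clauses.

Write $\ell\ge n$ for the input length. We call a family of spaces *hard* if all of the following hold for the problem of finding an $\varepsilon$-peel.

- **(H1)** Unless P = NP, no algorithm runs in time polynomial in $\ell$ and $1/\varepsilon$.
- **(H2)** Under ETH, there is $C$ such that no algorithm runs in time $\ell^{1/(\varepsilon\log^C(1/\varepsilon))}$ for all sufficiently small $\varepsilon$.
- **(H3)** Under Gap-ETH, there is $c>0$ such that, for each sufficiently small fixed $\varepsilon$, no algorithm runs in time $O(\ell^{c/\varepsilon})$.

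Thus for a hard family, under Gap-ETH, the exponent in Proposition 1 is optimal up to a constant factor.

The closest geometric results concern the failure of negative type. Meckes [12, §3.2] shows that $L^p$ products do not preserve positive definiteness for any $p>1$. Venet [18] shows that no power of the distance on a cylinder is negative type, using configurations that shrink toward a circle, as ours do. See also [14] for distortion bounds on $L^2$ powers of hypercubes, and [19] for the peels of entire rectangular tori.

On the computational side, hardness for unrestricted metrics follows from the Motzkin–Straus theorem [13]. Combined with the Gap-ETH bound for cliques [4], it gives the exponent $\Omega(1/\varepsilon)$ in that setting. Optimization over the simplex is even NP-hard with one nonconvex direction [17]. These reductions choose the matrix freely, whereas ours must realize it in a prescribed product. We know of no earlier hardness result for peeling such products.

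## 3 The hardness theorems

### 3.1 Products of two circles

Give $\mathbb R/4\mathbb Z$ its arc length metric.

**Theorem 1** (Thin cylinders). *Fix $h>0$. Unless P = NP, no algorithm finds $\varepsilon$-peels of finite sets of rational points in the $L^2$ product $(\mathbb R/4\mathbb Z)\times[-h,h]$ in time polynomial in $\ell$ and $\log(1/\varepsilon)$. This remains true when no two first coordinates are antipodal.*

A short interval is isometric to an arc. The instances therefore lie in products of two antipode-free finite subsets of a circle, and both factors are strict negative type. The cylinder is locally isometric to the plane, where peeling is a convex problem.

The proof is in §A.1. It uses exponentially small $\varepsilon$, and we leave open whether time polynomial in $\ell$ and $1/\varepsilon$ is possible in fixed dimension.

### 3.2 Products with two points

When the dimension may grow, we get the sharp exponent, and changing the norm does not help. Call a norm $\psi$ on $\mathbb R^2$ *admissible* if $\psi(\pm a,\pm b)=\psi(a,b)$ and $\psi(1,0)=\psi(0,1)=1$. Such a norm is monotone on the positive quadrant, so $\psi(d_1,d_2)$ is a metric on the product.

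**Theorem 2** (Two-point factors). *Let $\psi$ be any admissible norm other than the $L^1$ norm. There is $h>0$ for which the family of $\psi$-products $X\times\{0,h\}$ is hard. Here $X$ ranges over antipode-free finite subsets of unit spheres of all dimensions, given by integer direction vectors and carrying the geodesic distance. Unconditionally, some of these products are not negative type. For the $L^p$ norms with $1<p\le\infty$, one can take $h=\pi/2$.*

These are full products, and for $h=\pi/2$ the second factor is a pair of orthogonal unit vectors. The exception is necessary, since $L^1$ products preserve negative type [8, Lemma 1]. The proof is in §A.3.

## 4 Applicability to path diversity

In [8, §4.2], a path is a word over a finite alphabet $X$ of embedded objects, and one peels a list of candidate paths. Fix $X$ and $p$, and let the input be a list $Y\subseteq X^L$, with $L$ arbitrary and the $L^p$ product metric.

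**Theorem 3** (Dichotomy). *Let $(X,d)$ be a finite metric space and $1<p<\infty$. Let $D$ be the entrywise $p$th power of $d$.*

1. *If $D$ is negative type, then every $X^L$ is strict negative type. Given the distance matrix of $Y\subseteq X^L$, an $\varepsilon$-peel can be found in $O(n^2/\varepsilon)$ operations.*
2. *If $D$ is not negative type, then some $X^L$ is not negative type, and the family of subsets of powers of $X$ is hard.*

Part 1 follows quickly from Schoenberg's theorems, so the substance is part 2. The proof is in §A.4.

For $p=2$, the tractable alphabets are exactly the subsets of Euclidean space. The four spherical points of Example 1 already form a hard alphabet. In practice, replacing geodesic by chordal distance restores the guarantees of [8] for all $1<p\le2$. We have not examined the city embeddings of [8], whose particular path matrix may well be negative type. That has to be tested on the data.

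## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[2] M. Bafna, Karthik C. S., and D. Minzer. Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity. *STOC*, 2025.

[3] I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.* 24, 2002.

[4] P. Chalermsook et al. From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. *FOCS*, 2017.

[5] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] P. Hjorth, P. Lisoněk, S. Markvorsen, and C. Thomassen. Finite metric spaces of strictly negative type. *Linear Algebra Appl.* 270, 1998.

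[8] S. Huntsman. Peeling metric spaces of strict negative type. arXiv:2509.19565.

[9] S. Huntsman. Peel neighborhoods. arXiv:2603.26645.

[10] M. Luby and A. Wigderson. Pairwise independence and derandomization. *Found. Trends Theor. Comput. Sci.* 1, 2006.

[11] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[12] M. W. Meckes. Positive definite metric spaces. *Positivity* 17, 2013.

[13] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[14] A. Naor and G. Schechtman. Pythagorean powers of hypercubes. *Ann. Inst. Fourier* 66, 2016.

[15] I. J. Schoenberg. Remarks to Maurice Fréchet's article. *Ann. of Math.* 36, 1935.

[16] I. J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Ann. of Math.* 38, 1937.

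[17] Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731.

[18] N. Venet. Nonexistence of fractional Brownian fields indexed by cylinders. arXiv:1612.05983.

[19] Y. Zhou. Distance energies and negative type of flat tori. arXiv:2609.05622.

## A Proofs

For a distribution $\mu$, write $\mathbb E\,g:=\sum_{y,y'}\mu_y\mu_{y'}g(y,y')$. Square brackets around a statement denote its indicator.

### A.1 Proof of Theorem 1

We reduce from the NP-complete problem PARTITION [6]: given positive integers $z_1,\dots,z_m$ with sum $S$, does some subset sum to $S/2$? On a thin cylinder, the leading term of $q$ is maximized by all antipodally symmetric distributions, and we encode the instance in the next term. All implied constants in this subsection are absolute.

*Step 1: a quadratic program.* Put $g_i:=2z_i/(3S)$ and $\mathcal J:=\{1,\dots,m\}\times\{0,1,2\}$. Define a symmetric matrix $\Lambda$ on $\mathcal J$ whose entries are $1$ between indices with different first coordinates, $3/2$ between $(i,1)$ and $(i,2)$, and $0$ otherwise. Put $b_{(i,0)}:=g_i/4$ and $b_{(i,1)}=b_{(i,2)}:=g_i/8$. For a distribution $w$ on $\mathcal J$, let
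$$F(w):=w^T\Lambda w+8b^Tw,\qquad F_0:=1+\sum_ig_i^2.$$

With $s_i:=w_{(i,1)}+w_{(i,2)}$ and $r_i:=w_{(i,0)}+s_i$, we have
$$F(w)=1+\sum_i\Big(-r_i^2+3w_{(i,1)}w_{(i,2)}+g_i(2r_i-s_i)\Big).$$
The $i$th summand is at most $-r_i^2+\frac34s_i^2+g_i(2r_i-s_i)$, which is convex in $s_i\in[0,r_i]$. Evaluating at the endpoints bounds it by
$$\max\Big\{g_i^2-(r_i-g_i)^2,\ \ g_i^2-\tfrac14(r_i-2g_i)^2\Big\}.$$

Suppose that $I$ is a subset with sum $S/2$. Put mass $g_i$ on each of $(i,1)$ and $(i,2)$ for $i\in I$, and mass $g_i$ on $(i,0)$ for $i\notin I$. The total mass is $1$, and this distribution attains the upper bound $F_0$.

If there is no such subset, then $|1-\sum_ik_ig_i|\ge1/(3S)$ for all $k_i\in\{1,2\}$. Every $w$ satisfies $F(w)\le F_0-\frac14\sum_i(r_i-k_ig_i)^2$ for some such $k_i$, so Cauchy–Schwarz applies. Thus
$$\max F=F_0\ \text{ for yes-instances},\qquad \max F\le F_0-\frac1{36mS^2}\ \text{ for no-instances}.\tag{1}$$

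*Step 2: realizing $\Lambda$.* Let $\alpha\le1/100$ be a small positive rational, and put $\xi:=\alpha^{2m+1}$. For $j=(i,0),(i,1),(i,2)$ respectively, let $(t_j,u_j)$ be
$$(\alpha^{2i}+\xi,\ \alpha^i),\qquad(\alpha^{2i},\ \alpha^i),\qquad(\alpha^{2i}+6\xi^2,\ \alpha^i+3\xi).$$
All coordinates lie in $(0,1/2)$, and the $t_j$ are at least $\xi^2$ apart. For $j\ne l$,
$$\frac{(u_j-u_l)^2}{|t_j-t_l|}=\Lambda_{jl}+O(\alpha).\tag{2}$$
Indeed, if the first coordinates of $j$ and $l$ are $i<i'$, then the numerator and denominator are both $\alpha^{2i}(1+O(\alpha))$. For a common first coordinate, the three ratios are $0$, $3/2$ and $9\xi^2/(\xi-6\xi^2)$.

*Step 3: the points.* Put $\lambda:=\alpha\xi^2$, $H:=\lambda^{-4}$ and $\gamma:=\lambda^6\xi^2$. For $j\in\mathcal J$ and one extra index $0$, define points (angle, $y$) by
$$P_j^+:=(\lambda^6t_j,\ \lambda^3u_j+\lambda^4b_j),\qquad P_j^-:=(2+\lambda^6t_j,\ -\lambda^3u_j+\lambda^4b_j),\qquad P_0^\pm:=(\pm1,\,-H).$$
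The angles are at least $\gamma$ apart and come in antipodal pairs. Write $\theta$ for angular distance. Let $K:=(y-y')^2/(2\theta)$ for distinct points, and $K:=0$ on the diagonal. Then $K(P_0^+,P_0^-)=0$, and for $j,l\in\mathcal J$,
$$K(P_j^\pm,P_l^\pm)=\tfrac12\Lambda_{jl}+O(\alpha),\qquad K(P_j^+,P_l^-)=O(\alpha).$$
The first estimate uses (2) and $\lambda/\xi^2=\alpha$. The angular distances from $P_j^\pm$ to the two points $P_0^+,P_0^-$ are $1-\lambda^6t_j$ and $1+\lambda^6t_j$ in some order, so
$$K(P_j^\pm,P_0^+)+K(P_j^\pm,P_0^-)=\frac{(H\pm\lambda^3u_j+\lambda^4b_j)^2}{1-\lambda^{12}t_j^2}=H^2\pm\frac{2u_j}{\lambda}+2b_j+O(\alpha).$$
In particular, $K=O(H^2)$ everywhere.

Call a distribution *even* if it gives equal mass to the two points of each pair. It then has mass $(1-\omega)/2$ at $P_0^\pm$ and mass $\omega w_j/2$ at $P_j^\pm$, for some $\omega\in[0,1]$ and some distribution $w$ on $\mathcal J$. The terms $\pm2u_j/\lambda$ cancel. With $\omega=\frac12+e$, we get
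$$\begin{aligned}\mathbb EK&=\tfrac14\omega^2\,w^T\Lambda w+\omega(1-\omega)(H^2+2b^Tw)+O(\alpha)\\&=\tfrac14H^2-H^2e^2+\tfrac1{16}F(w)+O(|e|+\alpha).\end{aligned}$$
Since $-H^2e^2+O(|e|)\le O(H^{-2})$, the maximum of $\mathbb EK$ over even distributions is
$$K_*=\tfrac14H^2+\tfrac1{16}\max F+O(\alpha).\tag{3}$$

*Step 4: thinning the cylinder.* Place each point at height $\eta y$, where $\eta:=\alpha\gamma/(mH^2)$. All heights have absolute value at most $\alpha$. For distinct points, $d=\sqrt{\theta^2+2\theta\eta^2K}$, so
$$\theta+\eta^2K-\frac{\eta^4K^2}{2\gamma}\ \le\ d\ \le\ \theta+\eta^2K.\tag{4}$$

Let $I_z$ be the half circle $[z,z+2)$. The set of $z$ for which $I_z$ separates two given angles has measure $2\theta$. Therefore
$$\mathbb E\theta=\int_0^4\mu(I_z)\big(1-\mu(I_z)\big)\,dz=1-\int_0^4\big(\mu(I_z)-\tfrac12\big)^2dz.$$
This equals $1$ for even $\mu$.

In general, let $B$ be the largest difference of masses within a pair. The function $z\mapsto\mu(I_z)$ is constant between consecutive angles and has a jump of size $B$. On one side of that jump it differs from $1/2$ by at least $B/2$, so $\mathbb E\theta\le1-\gamma B^2/4$. Averaging the masses within each pair changes $\mathbb EK$ by $O(mH^2B)$. Hence
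$$q(\mu)\le1+\eta^2K_*+O(\eta^2mH^2B)-\tfrac14\gamma B^2\le1+\eta^2K_*+O(\eta^4m^2H^4/\gamma).$$
The last term is $O(\alpha\eta^2)$. The left side of (4) gives a matching lower bound at the best even distribution. By (3),
$$c_*=1+\eta^2\Big(\tfrac14H^2+\tfrac1{16}\max F+O(\alpha)\Big).\tag{5}$$

*Step 5: removing antipodes.* Rotate all the points $P_j^-$, including $P_0^-$, by $\alpha\eta^2<\gamma$. No antipodal pair of angles remains. Each distance changes by at most $\alpha\eta^2$, so (5) still holds.

Choose $\alpha=c/(mS^2)$ for a sufficiently small rational constant $c\le h$, and set $\varepsilon:=\alpha\eta^2$. The coordinates and $\varepsilon$ have $O(m\log(mS))$ bits. Given an $\varepsilon$-peel, compute its value to within $\varepsilon$. This determines $c_*$ up to $O(\alpha\eta^2)$, which decides the instance by (1) and (5). ∎

### A.2 A common source of hardness

Theorems 2 and 3 both reduce from a problem of aligning vectors. Splitting the constraints of a formula into $k$ groups is a standard device in parameterized lower bounds (cf. [4]). To get the sharp exponent, we must turn a constant gap into a relative gap of order $1/k$, rather than $1/k^2$.

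A *system of order $k$* consists of a power of two $\Delta$, vectors $a_1,\dots,a_k\in\mathbb Z_{\ge0}^N$, and nonempty finite sets $S_i\subset\mathbb Z^N$, such that
$$\sum_ia_i=\Delta1,\qquad1^Ta_i=\Delta N/k,\qquad|x|\le a_i\ \text{ entrywise for }x\in S_i.$$
Its *size* is $\Delta+N+\sum_i|S_i|$. Put $T:=\Delta^2N/k$, which is an integer. Write $\langle x,x'\rangle:=x^Tx'/T$ and $\|x\|^2:=\langle x,x\rangle$.

The matrix $W_{ii'}:=\langle a_i,a_{i'}\rangle$ is symmetric and nonnegative with unit row sums. Its entries and its operator norm are therefore at most $1$. Moreover,
$$|\langle x,x'\rangle|\le W_{ii'}\qquad(x\in\operatorname{conv}S_i,\ x'\in\operatorname{conv}S_{i'}).\tag{6}$$
The *value* of the system is the maximum of $\|x_1+\dots+x_k\|^2/k$ over $x_i\in S_i$. It is at most $1$.

**Lemma 1** (From constraints to systems). *Fix $t$. Consider $m$ individually satisfiable constraints, each on $t$ distinct variables over an alphabet $\Sigma$, and let $k\le m$. In time polynomial in $m$ and $|\Sigma|^{m/k}$, one can construct a system of order $k$ with the following properties. Its value is $1$ if the constraints are jointly satisfiable. Its value is at most $1-\delta_0/(t(t+2))$ if every assignment violates at least $\delta_0m$ constraints.*

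*Proof.* Add always-true constraints, each on one old variable and $t-1$ new ones, until every variable $v$ occurs a number $o_v$ of times that is a power of two. Add fewer than $k$ more, on new variables, so that $k$ divides the total number $m'$. Then $m'\le(t+2)m$. Put $\Delta:=\max_vo_v$.

Let $H$ be the least power of two with $H\ge|\Sigma|$. Assign to the letters $\sigma\in\Sigma$ distinct rows $c(\sigma)\in\{\pm1\}^H$ of a Hadamard matrix. Give each variable $v$ its own $o_v$ blocks of $H$ coordinates, so that $N=tm'H$.

Consider a constraint together with an assignment of its variables that satisfies it. Its vector equals $(\Delta/o_v)c(\sigma)$ on every block of each of its variables $v$, where $\sigma$ is the letter given to $v$. It is zero elsewhere. The entrywise absolute value of this vector depends only on the constraint, and has coordinate sum $tH\Delta$.

Split the constraints into $k$ equal groups. Let $a_i$ be the sum of these absolute values over group $i$. Let $S_i$ consist of all sums of one vector for each constraint in the group. This is a system, and $|S_i|\le|\Sigma|^{tm'/k}$.

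A choice of $x_1,\dots,x_k$ comes from a choice of local assignments. Let $\phi_v(\sigma)$ be the fraction of the occurrences of $v$ that receive $\sigma$. By orthogonality,
$$\frac1k\Big\|\sum_ix_i\Big\|^2=\frac1{tm'}\sum_vo_v\sum_\sigma\phi_v(\sigma)^2\le\frac1{tm'}\sum_vo_v\max_\sigma\phi_v(\sigma).$$
A satisfying assignment gives the value $1$. In the other case, give each variable its most frequent letter. This violates at least $\delta_0m$ constraints, and each of them contains an occurrence that received a different letter. The right side is therefore at most $1-\delta_0m/(tm')$. ∎

Now suppose that each point $y$ of a metric space $Y$ has a *label* $(i(y),x(y))$ with $x(y)\in S_{i(y)}$. For a distribution $\mu$, let $r_i$ be the mass of the points with $i(y)=i$, and put
$$\bar x:=\sum_y\mu_yx(y),\qquad|r|^2:=\sum_ir_i^2,\qquad V:=|r|^2-\frac1k=\sum_i\Big(r_i-\frac1k\Big)^2.$$
Writing $(i,x)$ and $(i',x')$ for the labels of $y$ and $y'$, we have
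$$\mathbb E\langle x,x'\rangle=\|\bar x\|^2,\qquad\mathbb E[i=i']=|r|^2,\qquad\mathbb EW_{ii'}=r^TWr\le|r|^2.\tag{7}$$

Fix $\delta$ with $1/\delta$ a positive integer. Put $A:=2+2/\delta$ and
$$\Phi(\mu):=\|\bar x\|^2-AV+\tfrac\delta8|r|^2.$$
We say that $Y$ is a *model* of the system, with constant $C$, if there are $c_0\in\mathbb R$ and $\tau>0$ with $\operatorname{diam}Y\le C\tau$ such that the following hold.

- **(M1)** Every $\mu$ satisfies $q(\mu)\le c_0+\tau\Phi(\mu)$.
- **(M2)** Whenever $x_i\in S_i$ satisfy $\|\sum_ix_i\|^2=k$, some $\mu$ supported on the points with labels $(i,x_i)$ has $q(\mu)\ge c_0+\tau(1-\delta/8)/k$.

**Lemma 2** (Models suffice). *Suppose that for each $\delta$ there is an integer $C$ such that every system has a model with constant $C$ in a family $\mathcal F$, constructible in time polynomial in the size of the system. Then $\mathcal F$ is hard, and it contains a space that is not negative type.*

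*Proof.* Suppose first that the value is at most $1-\delta$. Write $\bar x=\sum_ir_i\bar x_i$ with $\bar x_i\in\operatorname{conv}S_i$. Convexity gives $\|\frac1k\sum_i\bar x_i\|^2\le(1-\delta)/k$, and (6) gives $\|\sum_i(r_i-\frac1k)\bar x_i\|^2\le V$. Hence
$$\|\bar x\|^2\le\Big(1+\frac\delta2\Big)\frac{1-\delta}k+\Big(1+\frac2\delta\Big)V.$$
It follows that $\Phi(\mu)\le(1-3\delta/8)/k$ for every $\mu$.

Suppose instead that the value is $1$, and let $\varepsilon\le\delta/(8Ck)$. Then $\varepsilon c_*\le\tau\delta/(8k)$. By (M1) and (M2), every $\varepsilon$-peel has $\Phi(\mu)\ge(1-\delta/4)/k$. The rational number $\Phi(\mu)$ is computable in polynomial time, so one $\varepsilon$-peel distinguishes the two cases.

We now apply Lemma 1, with a fixed $\delta\le\delta_0/(t(t+2))$. Short clauses are padded with dummy variables.

For (H1), the PCP theorem [1] makes the gap version of 3SAT NP-hard for some $\delta_0>0$. Take $k=m$. The model has polynomial size, and $1/\varepsilon=O(m)$.

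For (H2), we use the following theorem of [2]. Under ETH, there is $C_0$ such that no algorithm running in time $|\Sigma|^{v/\log^{C_0}v}$, for large $v$, distinguishes satisfiable systems of $O(v)$ two-variable constraints on $v$ variables from those in which every assignment violates at least half of the constraints. We may assume that all variables occur and that each constraint is satisfiable. Take $k=m=\Theta(v)$. Then $\varepsilon=\Theta(1/v)$ and $\ell\le(v|\Sigma|)^{O(1)}\le|\Sigma|^{O(\log v)}$. This gives (H2) with logarithmic exponent $C_0+2$.

For (H3), fix a small $\varepsilon$ and take $k=\lfloor\delta/(8C\varepsilon)\rfloor$. A formula with $m\ge k$ clauses yields a model in time $(m2^{m/k})^{O(1)}$, with exponent independent of $k$. Since $k\varepsilon\ge\delta/(16C)$, an $O(\ell^{c/\varepsilon})$-time algorithm solves the gap problem in time
$$m^{O(1+c/\varepsilon)}\,2^{O((c+\varepsilon)m)}.$$
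The implied constants do not depend on $c$ or $\varepsilon$. For small $c$ and $\varepsilon$, this contradicts Gap-ETH.

Finally, take $\delta=k=N=\Delta=a_1=1$ and $S_1=\{\pm1\}$. By (M2), there are distributions $\mu_\pm$, supported on the labels $(1,\pm1)$, with $q(\mu_\pm)\ge c_0+7\tau/8$. Their average has $\bar x=0$, so by (M1) its value is at most $c_0+\tau/8$. Hence $q$ is not concave. ∎

### A.3 Proof of Theorem 2

*Choice of $h$.* The function $f(\theta):=\psi(\theta,h)$ is convex, nondecreasing and $1$-Lipschitz on $[0,\infty)$, and $f(\theta)\ge\theta$. Put $\theta_+:=\pi/3$ and $\theta_-:=2\pi/3$. We need the derivatives $f_\pm:=f'(\theta_\pm)$ to exist and to satisfy $f_+<f_-$. For the $L^p$ norms with $1<p\le\infty$, this holds with $h=\pi/2$.

In general, let $G(t):=\psi(t,1)$. Choose $t_0>0$ such that $G$ is differentiable at $2^jt_0$ for all $j\in\mathbb Z$. If these derivatives were all equal, then $G$ would be affine. That would force $G(t)=1+t$, making $\psi$ the $L^1$ norm. So $G'(t)<G'(2t)$ for some $t=2^jt_0$, and $h:=\pi/(3t)$ works.

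*The spherical set.* Fix $\delta$ and a system. We will choose an even integer $R>2A+2$ and an integer $M$, both depending only on $\psi$ and $\delta$. The set $X$ has one point for each tuple $(i,x,s,j)$ with $x\in S_i$, $s\in\{\pm1\}$ and $1\le j\le M$. Its direction vector concatenates:

- $RT/2$ coordinates, shared by all points, each equal to $s$;
- the vector $sx$;
- the indicator of a block of $AT$ coordinates reserved for the pair $(i,s)$;
- the indicator of a block of $RT/2-x^Tx-AT$ coordinates reserved for this point.

The last block is nonempty because $x^Tx\le T$. Every vector has squared length $RT$, and the reserved blocks rule out antipodes. With $\sigma:=ss'$, the cosine of the angle between distinct points is
$$\frac\sigma2+\frac KR,\qquad K:=\sigma\langle x,x'\rangle+A[i=i'][\sigma=1].\tag{8}$$

Let $Y:=X\times\{0,h\}$, with labels $(i,x)$. Record the second coordinate by a sign $z$, and put $\omega:=zz'$. The distance between two points at angle $\theta$ is $\theta$ if $\omega=1$, and $f(\theta)$ if $\omega=-1$.

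Define $\tilde d$ in the same way, but using the arccosine of (8) as the angle for all pairs, including those over the same point of $X$. Then $0\le\tilde d-d\le\pi$, and $\tilde d=d$ unless the two points lie over the same point of $X$.

*Linearization.* Define
$$b(\sigma,1):=\theta_\sigma,\qquad b(\sigma,-1):=f(\theta_\sigma),\qquad w(\sigma,1):=1,\qquad w(\sigma,-1):=f_\sigma.$$
The derivative of $\arccos$ at $\pm\frac12$ is $-2/\sqrt3$, and $|K|\le W_{ii'}+A[i=i']\le1+A$. With $\eta:=2/(\sqrt3R)$, we get
$$\tilde d=b-\eta wK+E,\qquad|E|\le o(1)\,\eta|K|.$$
The factor $o(1)$ tends to zero as $R\to\infty$, uniformly over systems.

Put $\kappa:=(f_--f_+)/4$ and $\kappa':=(1+f_+)/4$, so that $0<\kappa\le\kappa'$. Put $\tau:=\eta\kappa$. By (7), we can fix $R$ so that $\mathbb E|E|\le\tau\delta|r|^2/16$ for every $\mu$.

*Averaging over signs.* Let $J:=f(\theta_-)-f(\theta_+)\in[0,\pi/3]$, and let $b_0$ be the mean of the four values of $b$. Checking the four pairs $(\sigma,\omega)$ gives
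$$\begin{aligned}
b&=b_0-\tfrac14\big(\tfrac\pi3+J\big)\sigma-\tfrac14\big(f(\theta_+)+f(\theta_-)-\pi\big)\omega-\tfrac14\big(\tfrac\pi3-J\big)\sigma\omega,\\
-\sigma w&=\kappa-\tfrac14(2+f_++f_-)\sigma-\kappa\omega-\tfrac14(2-f_+-f_-)\sigma\omega,\\
-[\sigma=1]w&=-\kappa'-\kappa'\sigma-\tfrac14(1-f_+)\omega-\tfrac14(1-f_+)\sigma\omega.
\end{aligned}$$
Every coefficient of $\sigma$, $\omega$ or $\sigma\omega$ is nonpositive.

Let $P$ be one of the positive semidefinite kernels $1$, $\langle x,x'\rangle$ and $[i=i']$. Then $\sigma P$, $\omega P$ and $\sigma\omega P$ are also positive semidefinite, so their expectations are nonnegative. These expectations vanish when $(s,z)$ is uniform and independent of the label. Multiplying the three lines by the three kernels in order, we obtain
$$\mathbb E(b-\eta wK)\le b_0+\eta\kappa\|\bar x\|^2-\eta A\kappa'|r|^2,\tag{9}$$
with equality for such distributions.

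Put $c_0:=b_0-\eta A\kappa'/k$. Since $d\le\tilde d$ and $\kappa'\ge\kappa$, (9) and the error bound give (M1).

For (M2), let $\mu$ be uniform on all points with labels $(i,x_i)$. Then $\|\bar x\|^2=|r|^2=1/k$ and (9) is an equality, so $\mathbb E\tilde d\ge c_0+\tau(1-\delta/16)/k$. Two samples lie over the same point of $X$ with probability $1/(2kM)$. Taking $M\ge8\pi/(\tau\delta)$ therefore gives (M2).

Finally, $\operatorname{diam}Y\le\pi+h$, and $\tau$ does not depend on the system. The construction takes polynomial time, so Lemma 2 applies. ∎

### A.4 Proof of Theorem 3

*Part 1.* The $p$th power of the product metric is a sum of pullbacks of $D$, so it is negative type. By [15], it is the matrix of squared distances between distinct Euclidean points. The product metric is thus the $(2/p)$th power of a Euclidean distance. Powers in $(0,2)$ of the distances between distinct Euclidean points are strict negative type [16]. The running time follows from [8, §G.11].

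*Part 2.* Since $D$ is not negative type, there are distributions $\pi_\pm$ on $X$ such that $v:=(\pi_+-\pi_-)/2$ has $\gamma:=v^TDv>0$. By continuity, we may take their entries to be dyadic rationals. Fix letters $o\ne o'$, and rescale $X$ so that $d(o,o')=1$. With $e_o$ the point mass at $o$, put
$$u:=\tfrac12(\pi_++\pi_-)-e_o,\qquad\alpha:=u^TDu,\qquad\beta:=e_o^TDu\ge0.$$
For $|t|\le a\le1$, the vector
$$\pi(a,t):=e_o+au+tv=(1-a)e_o+\tfrac{a+t}2\pi_++\tfrac{a-t}2\pi_-$$
is a distribution on $X$. Summing over a sign cancels the terms that contain $v$ exactly once:
$$\sum_\pm\pi(a,\pm t)^TD\,\pi(a',\pm t')=2\big(\beta(a+a')+\alpha aa'+\gamma tt'\big).\tag{10}$$

*The words.* Fix $\delta$, a system, and an integer $B\ge|\alpha|+\gamma A$. We will choose integers $R$ and $M$ depending only on $X$, $p$ and $\delta$. The set $Y$ has $M$ words for each label $(i,x)$, and $n$ words in all. We make their letters pairwise independent by the usual finite field construction [10].

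Let $Q=O(n+\Delta)$ be a power of two, at least $n$ and $\Delta$, such that $Q\pi(a,t)$ is integral whenever $a,t\in\Delta^{-1}\mathbb Z$. For each such pair with $|t|\le a\le1$, fix a map $g_{a,t}:\mathbb F_Q\to X$ that sends the uniform distribution to $\pi(a,t)$. Give the words distinct elements $\zeta_y\in\mathbb F_Q$. Put $U:=Q^2N/k=(Q/\Delta)^2T$, which is an integer.

The word $y$ with label $(i,x)$ has three kinds of positions.

- For each coordinate $j\le N$, each sign, and each $(c,c')\in\mathbb F_Q^2$, one position carries the letter $g_{a,\pm t}(c+c'\zeta_y)$. Here $a=(a_i)_j/\Delta$ and $t=x_j/\Delta$.
- Each index in $\{1,\dots,k\}$ owns $BU$ positions. The word has $o'$ at those owned by $i$, and $o$ at the others.
- Each word owns $RU$ positions. The word $y$ has $o'$ at its own, and $o$ at the others.

The total length is polynomial in the size of the system.

For $y\ne y'$, the pair $(c+c'\zeta_y,\ c+c'\zeta_{y'})$ takes each value in $\mathbb F_Q^2$ exactly once. By (10), positions of the first kind contribute $2U(2\beta+\alpha W_{ii'}+\gamma\langle x,x'\rangle)$ to $d(y,y')^p$. The other two kinds contribute $2UB[i\ne i']$ and $2UR$. Put
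$$R':=R+B+2\beta,\qquad K:=\alpha W_{ii'}+\gamma\langle x,x'\rangle-B[i=i'].$$
Divide the metric by $(2UR')^{1/p}$, which does not affect $\varepsilon$-peels. The distance between distinct words is then $\tilde d:=(1+K/R')^{1/p}$.

*Linearization.* We have $|K|\le(|\alpha|+\gamma)W_{ii'}+B[i=i']$, which is bounded independently of the system. For large $R$, the formula for $\tilde d$ therefore makes sense on the diagonal too, and $0\le\tilde d\le2$. Moreover,
$$\tilde d=1+\frac K{pR'}+E,\qquad|E|\le o(1)\,\frac{|K|}{R'}\quad(R\to\infty).$$
Put $\tau:=\gamma/(pR')$. By (7), we can fix $R$ so that $\mathbb E|E|\le\tau\delta|r|^2/16$ for every $\mu$.

Since $W$ has unit row sums and norm at most $1$, we have $|r^TWr-1/k|\le V$. Hence
$$\mathbb EK=\alpha\,r^TWr+\gamma\|\bar x\|^2-B|r|^2\le\frac{\alpha-B}k+\gamma\big(\|\bar x\|^2-AV\big),$$
with equality when $V=0$. As $d\le\tilde d$, this gives (M1) with $c_0:=1+(\alpha-B)/(pR'k)$.

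For (M2), let $\mu$ be uniform on the $kM$ words with labels $(i,x_i)$. Then $\mathbb E\tilde d\ge c_0+\tau(1-\delta/16)/k$. Replacing $\tilde d$ by $d$ changes only the diagonal and loses at most $2/(kM)$. Taking $M\ge32/(\tau\delta)$ gives (M2).

The diameter is at most $2$, and $\tau$ does not depend on the system. Lemma 2 now shows that the family is hard and that some $Y\subseteq X^L$, hence $X^L$ itself, is not negative type. ∎
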